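# Near-Optimal Reductions from Symmetric-Norm Multi-Task Learning to Weighted Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss-compositional multi-task learning (MTL) replaces the mean of the tasks' empirical risks by another function of those risks. We ask how many calls to a classical, weighted-sum MTL solver this replacement costs. For squared loss, closed convex models and fixed accuracy, we answer up to logarithmic factors for every symmetric norm $\psi$ of the square roots of the $T$ risks. The answer is an explicit number $s(\psi)\le\lceil T^{1/3}\rceil$, computed from the values of $\psi$ on 0–1 vectors. A deterministic reduction that reweights and relabels the tasks finds a $(1+\varepsilon)$-approximation in $O(s(\psi)\log^2T/\varepsilon^2)$ calls. Conversely, against a $(1+\delta)$-approximate solver, a randomized black-box reduction making $W$ calls per round needs $\Omega(s(\psi)/\log(TW/\delta))$ rounds for a 2-approximation. This holds for all reductions when tasks have sufficiently many examples, and for zero-respecting reductions with one example per task. In particular, $s$ is of order $T^{1/5}$ for $\ell_2$ MTL and $\min\{T^{1/3},\sqrt{T/\alpha}\}$ for $\alpha$-minimax MTL.

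## 1 Introduction

Most multi-task learning algorithms minimize a weighted sum of empirical risks. Mehta, Lee and Gray [13] argued that a sum is often the wrong objective, and proposed composing the risks through a general function. Their examples were the maximum (minimax MTL), a softened maximum ($\alpha$-minimax MTL) and the $\ell_p$-norms. They solved these problems with a general-purpose convex optimizer and left efficient algorithms open.

Consider a company that forecasts demand for $T$ stores with one jointly trained model. Its training routine accepts a weight and a list of targets for each store. One client cares about the worst store, another about the worst fifty, and a third about the average root mean square error. The company would like to serve each of them by rerunning the routine it already has. How many runs does each objective require? Existing results give partial answers.

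- **Particular norms.** For $\ell_\infty$ and $\ell_1$ regression with $T$ rows, about $T^{1/3}$ weighted least-squares problems suffice at fixed accuracy [8, 7, 9]. For $\ell_p$ regression the exponent is $|p-2|/(2p+|p-2|)$ [2]. Manoj and Patel [12] treat grouped residuals for $p\ge2$, with bounds that also improve with the dimension.
- **General symmetric norms.** Smoothing [16] needs a number of calls proportional to the distortion between the norm and the Euclidean norm, which can be $\sqrt T$. Sketching [18] is fast, but its approximation factor for a general symmetric norm grows with the dimension.
- **Lower bounds.** Adil et al. [1] prove lower bounds for proximal oracles of general convex functions. They point out that these do not establish the optimality of their reduction between regression problems.

We answer the question for each symmetric norm separately. Characterizations of this kind are known for other resources, such as the space needed to estimate a norm in a stream [4].

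**Contributions.** Throughout, the loss is squared, the model is closed and convex, and the objective is a symmetric norm $\psi$ of the root risks.

First, Theorem 1 gives one reduction for all such norms, using $O(s(\psi)\log^2T)$ calls at fixed accuracy. Since $s(\psi)\le\lceil T^{1/3}\rceil$, the cube-root bound extends to every symmetric-norm regression problem.

Second, Theorem 2 shows that $s(\psi)$ is optimal up to logarithms for every $\psi$, even with randomization and parallel calls. The bound is for black-box access to an approximate solver. It requires either many examples per task or a reduction that leaves untouched tasks with zero labels.

Third, we evaluate $s(\psi)$ for the formulations of [13]. Theorem 3 shows that for symmetric norms of the risks themselves, reweighting alone attains this cost up to logarithms.

Section 2 defines the setting and gives the reduction. Section 3 proves the lower bound. Section 4 returns to the loss-compositional paradigm, and we end with a discussion.

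## 2 Symmetric-norm multi-task learning

There are $T\ge2$ tasks with $m$ examples each. We identify a tuple of hypotheses with its predictions $z=(z_1,\dots,z_T)\in(\mathbb R^m)^T$ on the training inputs. A *model* is a nonempty closed convex set $\mathcal Z$ of such vectors. Given labels $y$, the residual is $r=z-y$, and the empirical risk of task $t$ is the squared Euclidean length $|r_t|^2$. We call $|r|=(|r_1|,\dots,|r_T|)$ the vector of *root risks*.

Vectors in $\mathbb R^T$ multiply and divide vectors in $(\mathbb R^m)^T$ task by task. The letters $c,C$ denote positive absolute constants.

**The objective.** Let $\psi$ be a *symmetric norm* on $\mathbb R^T$, meaning one invariant under permutations and sign changes. Let $\psi^*$ be its dual. Then $\|r\|=\psi(|r|)$ and $\|v\|_*=\psi^*(|v|)$ are dual norms, and the goal is to approach
$$\mathrm{OPT}=\min_{z\in\mathcal Z}\|z-y\|.$$

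**The classical solver.** For weights $\pi\in(0,\infty)^T$, write $\|r\|_\pi^2=\sum_t\pi_t|r_t|^2$. Let $0<\delta\le1$. A *$\delta$-solver* takes weights $\pi$ and labels $y'$, and returns some $z\in\mathcal Z$ with
$$\|z-y'\|_\pi^2\le(1+\delta)\min_{z'\in\mathcal Z}\|z'-y'\|_\pi^2 .$$
We call such an answer *admissible*. The solver may choose among admissible answers according to the history.

The exact minimizer $z^\circ$ is a projection onto a convex set. Thus every $z'\in\mathcal Z$ satisfies
$$\langle z^\circ-y',z'-z^\circ\rangle_\pi\ge0,\qquad \|z'-y'\|_\pi^2\ge\|z^\circ-y'\|_\pi^2+\|z'-z^\circ\|_\pi^2. \tag{1}$$
In particular, an admissible answer obeys $\|z-z^\circ\|_\pi^2\le\delta\|z^\circ-y'\|_\pi^2$.

**Reductions.** A *reduction* knows $\psi$ and $y$, learns about $\mathcal Z$ only through the solver, and must output a point of $\mathcal Z$. Its other computation is exact and is not charged. It has *width* $W$ if it makes at most $W$ simultaneous calls per round.

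Adapting a term from [5], a reduction is *zero-respecting* if it sets $y'_t=0$ whenever $y_t=0$ and all earlier answers vanish on task $t$. Its weights are unrestricted. Every method that only reweights the tasks is zero-respecting.

### 2.1 The cost of a norm

Let $\mathbf 1_k$ be the vector with $k$ ones followed by zeros. Define
$$f(k)=\frac{\psi(\mathbf 1_k)}{\sqrt k},\qquad \Delta_n=\max_{n\le k,l\le T}\frac{f(k)}{f(l)},\qquad s(\psi)=\min\{n\ge1:\Delta_n\le n\}.$$
For classical MTL, $f$ is constant. In general, $\Delta_n$ measures how far $\psi$ departs from the Euclidean norm on errors spread evenly over at least $n$ tasks. It is nonincreasing in $n$.

A symmetric norm is monotone in the absolute values of the coordinates. Averaging over permutations also gives
$$\psi(x)\ge\frac{\psi(\mathbf 1_k)}{k}\sum_{t\in U}|x_t|\qquad\text{whenever }|U|=k. \tag{2}$$
So $\psi(\mathbf 1_k)$ is nondecreasing and $\psi(\mathbf 1_k)/k$ is nonincreasing. It follows that $\Delta_n\le\sqrt{T/n}$, and hence $s(\psi)\le\lceil T^{1/3}\rceil$.

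### 2.2 A reduction for every symmetric norm

**Theorem 1.** *Let $\psi$ be a symmetric norm, $1\le n\le T$, $0<\varepsilon\le1$ and $\delta\le c(\varepsilon/T)^8$. There is a deterministic zero-respecting reduction with the following guarantee for every closed convex model. It makes $O(n\log^2T/\varepsilon^2)$ calls to a $\delta$-solver and outputs a convex combination $z$ of the answers with*
$$\|z-y\|\le\Bigl(1+\varepsilon\max\Bigl\{1,\frac{\Delta_n}{n}\Bigr\}\Bigr)\mathrm{OPT}.$$
*In particular, $O(s(\psi)\log^2T/\varepsilon^2)$ calls give a $(1+\varepsilon)$-approximation.*

The reduction is a primal–dual method in the spirit of [6]. One online learner guesses the optimal residual, and another guesses a dual vector. Their regularizers are quadratic on small coordinates and entropic on large ones, as in [11]. Large steps are charged to the energy they release, an idea present in [8, 14]. The main new ingredient is the choice of weights in (3), which lets one energy term pay for both learners.

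**Fixing the scale.** One call with unit weights and labels $y$ gives an objective value $M_0\in[\mathrm{OPT},2T\,\mathrm{OPT}]$. This follows from $\psi(\mathbf 1_1)\|x\|_\infty\le\psi(x)\le\psi(\mathbf 1_1)\|x\|_1$. If $M_0=0$, we stop.

Otherwise we run the procedure below with the norm $\psi/M$ for each $M=2^{-i}M_0$, $0\le i\le\log_2(2T)$, and keep the best output. Rescaling does not change $\Delta_n$. It therefore suffices to analyze a run in which $\mathrm{OPT}\in[1/2,1]$.

**The procedure.** Let $f_-$ and $f_+$ be the minimum and maximum of $f$ on $\{n,\dots,T\}$. Set
$$A=\max\{1,\Delta_n/n\},\quad \eta=\frac\varepsilon{12},\quad \lambda=\frac3\eta,\quad R=\frac{\lambda}{f_-\sqrt n},\quad Y=\lambda Af_-\sqrt n .$$
Then $RY=\lambda^2A$ and $Y\ge\lambda f_+/\sqrt n$. With $\chi(x)=(1+x)\ln(1+x)-x$, define
$$H(u)=4RY\sum_t\chi(|u_t|/R),\qquad K(v)=4RY\sum_t\chi(|v_t|/Y).$$
For $j=1,\dots,N$, where $N=\lceil8\lambda n\ln(2T)/\eta\rceil$, do the following.

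1. Compute, in this order,
$$u_j=\arg\max_{\|u\|\le1}\Bigl\langle Y\sum_{i<j}\theta_i\xi_i,\;u\Bigr\rangle-H(u),$$
$$v_j=\arg\max_{\|v\|_*\le1}\Bigl\langle\sum_{i\le j}u_i+R\sum_{i<j}\theta_i\xi_i,\;v\Bigr\rangle-K(v).$$
2. Call the solver with weights $\pi_j$ and labels $y+p_j$, where
$$\pi_{j,t}=\frac{Y+|v_{j,t}|}{R+|u_{j,t}|},\qquad p_j=u_j-\frac{v_j}{\pi_j}. \tag{3}$$
Write its answer as $y+r_j$.
3. Set
$$\xi_j=\frac{r_j-u_j}{R+|u_j|},\qquad\theta_j=\frac{\eta}{\max\{\eta,\max_t|\xi_{j,t}|\}}.$$

Output $y+\bar r$, where $\bar r=\sum_j\theta_jr_j/\sum_j\theta_j$.

In step 1, each block of a maximizer is a nonnegative multiple of the corresponding block of the linear term. So each maximization is a convex program in $T$ variables. The same observation shows by induction that the reduction is zero-respecting.

The first lemma is the only place where $\Delta_n$ is used.

**Lemma 1.** *If $\|u\|\le1$ and $\|v\|_*\le1$, then $H(u)$ and $K(v)$ lie in $[0,4\lambda An\ln(2T)]$. Also $|u_t|\le nR$ and $|v_t|\le nY$ for all $t$.*

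*Proof.* By (2), the $k$ largest entries of $|u|$ sum to at most $\sqrt k/f(k)$. By duality, the $k$ largest entries of $|v|$ sum to at most $\sqrt k f(k)$. Let $x_1\ge\dots\ge x_T$ be the sorted entries of either $\lambda|u|/R$ or $\lambda|v|/Y$. In both cases,
$$\sum_{t\le n}x_t\le n,\qquad x_t\le\sqrt{n/t}\quad(t\ge n).$$
This gives the coordinate bounds. Since $0\le\chi(x)\le\min\{x\ln(1+x),x^2/2\}$,
$$\sum_t\chi(x_t)\le n\ln(1+n)+\tfrac n2\ln(T/n)\le n\ln(2T).$$
Convexity gives $\chi(x/\lambda)\le\chi(x)/\lambda$, and $RY=\lambda^2A$ finishes the proof. ∎

Define the *energy* of call $j$ by
$$b_j=\sum_t(R+|u_{j,t}|)(Y+|v_{j,t}|)\,|\xi_{j,t}|^2 .$$
The next lemma is the usual analysis of a regularized leader with a predictable term [17], carried out in local norms.

**Lemma 2.** *If $\|u\|\le1$ and $\|v\|_*\le1$, then*
$$\sum_j\langle\theta_jY\xi_j,u-u_j\rangle+\sum_j\langle u_j+\theta_jR\xi_j,v-v_j\rangle\le H(u)+K(v)+\tfrac12\sum_j\theta_j^2b_j .$$

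*Proof.* Let $G\ge0$ be convex and differentiable, with Bregman divergence $D_G$. Suppose that, over a compact convex set, $w_j$ maximizes
$$F_j(w)=\Bigl\langle\sum_{i\le j}a_i+\sum_{i<j}e_i,\;w\Bigr\rangle-G(w).$$
Let $\Phi_j$ be the maximum of $F_j+\langle e_j,\cdot\rangle$ over that set, and let $\Phi_0=\max(-G)\le0$.

Optimality gives $F_j(w')\le F_j(w_j)-D_G(w',w_j)$ for every $w'$ in the set. Also $F_j(w_j)\le\Phi_{j-1}+\langle a_j,w_j\rangle$. Combining these to bound $\Phi_j-\Phi_{j-1}$ and summing, we get, for every $w$ in the set,
$$\sum_j\langle a_j+e_j,w-w_j\rangle\le G(w)+\sum_j\sup_{w'}\bigl[\langle e_j,w'-w_j\rangle-D_G(w',w_j)\bigr]. \tag{4}$$

We bound the suprema one task at a time. The Hessian of $w\mapsto\chi(|w|)$ on $\mathbb R^m$ has radial eigenvalue $1/(1+|w|)$ and tangential eigenvalue $\ln(1+|w|)/|w|\ge1/(1+|w|)$. Put $d=|w'-w|$ and $\kappa=1+|w|$. The divergence $D$ of this function therefore satisfies
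$$4D(w',w)\ge\frac{2d^2}{\kappa+d}\ge\min\{d,\,d^2/\kappa\}.$$
Consequently, for $|\xi|\le1$,
$$\langle\xi,w'-w\rangle-4D(w',w)\le\tfrac14(1+|w|)\,|\xi|^2 .$$

Now apply (4) twice, with $(G,a_j,e_j)$ equal to $(H,0,\theta_jY\xi_j)$ and to $(K,u_j,\theta_jR\xi_j)$. Since $|\theta_j\xi_{j,t}|\le\eta\le1$, the $j$th suprema are at most
$$\tfrac14\theta_j^2\sum_tY(R+|u_{j,t}|)|\xi_{j,t}|^2\quad\text{and}\quad\tfrac14\theta_j^2\sum_tR(Y+|v_{j,t}|)|\xi_{j,t}|^2 .$$
Each is at most $\theta_j^2b_j/4$. ∎

The solver supplies the same energy with the opposite sign. Let $r^*$ be an optimal residual.

**Lemma 3.** *If $\|v\|_*\le1$, then for every $j$,*
$$\langle r_j,v\rangle-\mathrm{OPT}+b_j\le\langle u_j+R\xi_j,v-v_j\rangle+\langle Y\xi_j,r^*-u_j\rangle+4\max_t|\xi_{j,t}|+\eta A .$$

*Proof.* Let $g=\pi_j(r_j-p_j)$ and $d=\|r^*-p_j\|_{\pi_j}$. Let $y+r^\circ$ be the exact answer to call $j$. By (1), both $r^\circ-p_j$ and $r^*-r^\circ$ have $\pi_j$-norm at most $d$, and their inner product is nonnegative. Also $\|r_j-r^\circ\|_{\pi_j}\le\sqrt\delta\,d$. Hence $\langle g,r^*-r_j\rangle\ge-3\sqrt\delta\,d^2$.

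The coordinate bounds of Lemma 1 give
$$d^2\le2\sum_t\Bigl(\pi_{j,t}|r^*_t-u_{j,t}|^2+\frac{|v_{j,t}|^2}{\pi_{j,t}}\Bigr)\le20T^4RY .$$
The assumption on $\delta$ thus yields $\langle g,r^*-r_j\rangle\ge-\eta A$.

By (3) and the definition of $\xi_j$,
$$r_j-u_j=R\xi_j+|u_j|\xi_j,\qquad g-v_j=Y\xi_j+|v_j|\xi_j . \tag{5}$$
In particular, $\langle g-v_j,r_j-u_j\rangle=b_j$. Expanding $\langle g,r^*-r_j\rangle\ge-\eta A$ and adding $\langle r_j,v\rangle$ to both sides gives
$$\langle r_j,v\rangle+b_j\le\langle v_j,r^*\rangle+\langle r_j,v-v_j\rangle+\langle g-v_j,r^*-u_j\rangle+\eta A .$$
Here $\langle v_j,r^*\rangle\le\mathrm{OPT}$. Substituting (5) leaves two terms that do not appear in the statement:
$$\bigl\langle|u_j|\xi_j,\;v-v_j\bigr\rangle\qquad\text{and}\qquad\bigl\langle|v_j|\xi_j,\;r^*-u_j\bigr\rangle .$$
The vectors $|u_j|,|r^*|$ lie in the unit ball of $\psi$, and $|v|,|v_j|$ lie in that of $\psi^*$. So each of the two terms is at most $2\max_t|\xi_{j,t}|$. ∎

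*Proof of Theorem 1.* Choose $v$ with $\|v\|_*\le1$ and $\langle\bar r,v\rangle=\|\bar r\|$. Let $N_0$ be the number of calls with $\theta_j<1$, and let $\Theta=\sum_j\theta_j$. Then $\Theta>0$ and $\Theta+N_0\ge N$.

Multiply Lemma 3 by $\theta_j$ and sum over $j$. Use $\theta_j\max_t|\xi_{j,t}|\le\eta$ and
$$\theta_j\langle u_j,v-v_j\rangle\le\langle u_j,v-v_j\rangle+2(1-\theta_j).$$
Lemma 2 with $u=r^*$, followed by Lemma 1, gives
$$\Theta(\|\bar r\|-\mathrm{OPT})+\sum_j\bigl(\theta_j-\tfrac12\theta_j^2\bigr)b_j\le8\lambda An\ln(2T)+5\eta AN+2N_0 .$$
If $\theta_j<1$, then $\theta_j^2b_j\ge RY\eta^2=9A$. So the sum on the left is at least $\frac92AN_0$. By the choice of $N$,
$$\Theta(\|\bar r\|-\mathrm{OPT})+2AN_0\le6\eta AN\le6\eta A(\Theta+N_0).$$
Since $6\eta\le2$, we obtain $\|\bar r\|\le\mathrm{OPT}+6\eta A\le(1+\varepsilon A)\mathrm{OPT}$. There are $O(\log T)$ runs, each with $N=O(n\log T/\varepsilon^2)$ calls. ∎

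## 3 A matching lower bound

The ratio $\Delta_n/n$ in Theorem 1 cannot be improved by more than a constant, apart from logarithmic changes in the number of calls.

**Theorem 2.** *Let $\psi$ be a symmetric norm, $16\le n\le T$ and $0<\delta\le1$. Consider a randomized reduction of width $W$ that uses at most $cn/\log(TW/\delta)$ rounds. Suppose that either*

- *the reduction is zero-respecting and $m\ge1$, or*
- *$m\ge CTW/\delta^2$.*

*Then there are a linear subspace $\mathcal Z$, labels $y$ and a $\delta$-solver for which, with probability at least $3/4$, the reduction fails to output a point $z\in\mathcal Z$ with*
$$\|z-y\|<\frac{\Delta_n}{2n}\,\mathrm{OPT}.$$
*In particular, under either condition and if $s(\psi)\ge65$, a 2-approximation requires $\Omega(s(\psi)/\log(TW/\delta))$ rounds.*

The instance is a chain, as in the classical lower bound for smooth optimization [15], with random directions as in [5]. A least-squares solver, unlike a gradient, can propagate information along the entire chain in one call. We arrange the tasks so that weights chosen without knowledge of their roles make this propagation decay geometrically.

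**The instance.** Choose $k,l\in\{n,\dots,T\}$ with $f(k)/f(l)=\Delta_n$, and set
$$S=\lfloor n/8\rfloor,\qquad b=\lfloor k/n\rfloor,\qquad a=\lfloor l/n\rfloor .$$
The shared parameter is $x\in\mathbb R^{Sb}$, with the convention $x_0=0$. Each task $t$ receives an independent uniform unit vector $\omega_t\in\mathbb R^m$. Each level $j=1,\dots,S$ has two kinds of roles.

- There are $b$ *links*, indexed by $(j-1)b<p\le jb$. The task playing link $p$ predicts $\sqrt b\,(x_p-x_{p-1})\,\omega_t$.
- There are $a$ *anchors*. A task playing one of them predicts $x_{jb}\,\omega_t/\sqrt a$.

Thus links are in series and anchors are in parallel. Assign these $S(a+b)\le T/4$ roles to distinct tasks uniformly at random. The remaining tasks are *idle* and always predict zero. The task playing link 1 has label $\sqrt b\,\omega_t$, and all other labels are zero.

Let $\mathcal Z$ be the resulting space of predictions. Let $\mathcal Z_j$ be the subspace with $x_p=0$ for all $p\ge jb$. It is determined by the tasks and directions of levels $1,\dots,j$, and its members vanish on all other tasks.

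**Lemma 4.** *We have $\mathrm{OPT}>0$, and every $z\in\mathcal Z_S$ satisfies $\|z-y\|\ge\frac{\Delta_n}{2n}\mathrm{OPT}$.*

*Proof.* The only parameter that fits every link is $x_1=\dots=x_{Sb}=1$. It has root risk $1/\sqrt a$ on $Sa\le l$ anchors. Since $a\ge l/(2n)$,
$$0<\mathrm{OPT}\le\psi(\mathbf 1_l)/\sqrt a\le\sqrt{2n}\,f(l).$$
If $x_{Sb}=0$, the signed link residuals telescope to $-\sqrt b$. The root risks of the $Sb\le k$ links therefore sum to at least $\sqrt b$. By (2) and $b\ge k/(2n)$,
$$\|z-y\|\ge\sqrt b\,\psi(\mathbf 1_k)/k\ge f(k)/\sqrt{2n}. \qquad∎$$

**Lemma 5.** *Let $h=\lceil C\log(TW/\delta)\rceil$ and $1\le i\le S-h$. Condition on the tasks, roles and directions of levels $1,\dots,i$, and let $U$ be the set of all other tasks. Fix a call $(\pi,y')$. Suppose that $y'$ vanishes on $U$ or that $m\ge CTW/\delta^2$. Then, with probability at least $1-1/(8TW)$, the exact minimizer over $\mathcal Z_{i+h}$ is an admissible answer.*

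*Proof.* Let $\mu$ be a median of $(\pi_t)_{t\in U}$. Call a task in $U$ *heavy* if $\pi_t\ge\mu$ and *light* if $\pi_t\le\mu$. Call level $j$ *leaky* if at least one eighth of its anchors are heavy and at least one eighth of the links of level $j+1$ are light.

*Many levels are leaky.* Reveal the remaining roles one at a time, level by level, with links before anchors. At most a quarter of the tasks in $U$ have roles. Given the past, each revealed task is therefore heavy with probability at least $1/4$, and also light with probability at least $1/4$.

A random fraction with mean at least $1/4$ is at least $1/8$ with probability at least $1/7$. So each level is leaky with conditional probability at least $1/49$. By a Chernoff bound, the number $J$ of leaky levels among $i+1,\dots,i+h-1$ is at least $(h-1)/98$, except with probability $e^{-(h-1)/392}\le1/(16TW)$. Assume this event holds.

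*Leaky levels force decay.* Obtain $\tilde y$ from $y'$ by removing the component along $\omega_t$ for each $t\in U$. Let $z$, with parameter $x$, minimize $\|z-\tilde y\|_\pi^2$ over $\mathcal Z$, and let $G$ be the minimum. For $j\ge i$, put
$$E_j=\sum_{t\text{ in levels}>j}\pi_t|z_t|^2 .$$
Predictions are orthogonal to $\tilde y$ on $U$. So the levels beyond $j$ contribute $E_j$ plus a nonnegative constant to the objective. In particular, $G\ge E_i\ge E_{i+1}\ge\cdots$.

Let $j>i$ be leaky, and let $b'\ge b/8$ be the number of light links at level $j+1$. Modify $x$ after position $jb$ so that it moves to zero in equal steps across those links and is otherwise constant. The new point lies in $\mathcal Z_{j+1}$. Its contribution in place of $E_j$ is at most
$$b'\mu\,b\,(x_{jb}/b')^2\le8\mu x_{jb}^2\le64(E_{j-1}-E_j).$$
The last step holds because the anchors of level $j$ contribute at least $\mu x_{jb}^2/8$ to $E_{j-1}-E_j$.

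Optimality of $x$ now gives $E_j\le64(E_{j-1}-E_j)$, that is, $E_j\le\frac{64}{65}E_{j-1}$. Apply the modification at the last of the $J$ leaky levels. With distances measured in $\|\cdot\|_\pi$, this yields
$$\operatorname{dist}(\tilde y,\mathcal Z_{i+h})^2\le\bigl(1+64(64/65)^{J-1}\bigr)G\le(1+\delta/4)\operatorname{dist}(\tilde y,\mathcal Z)^2. \tag{6}$$
If $y'$ vanishes on $U$, then $\tilde y=y'$ and we are done.

*Arbitrary labels.* The expectation of $\|y'-\tilde y\|_\pi^2$ is $m^{-1}\sum_{t\in U}\pi_t|y'_t|^2$. By Markov's inequality, except with probability $800/(\delta^2m)\le1/(16TW)$,
$$\|y'-\tilde y\|_\pi^2\le\frac{\delta^2}{800}\Bigl(\|y'-\tilde y\|_\pi^2+\sum_{t\in U}\pi_t|\tilde y_t|^2\Bigr).$$
No prediction can fit the components $\tilde y_t$ with $t\in U$. So the last sum is at most $d^2$, where $d=\operatorname{dist}(y',\mathcal Z)$. Hence $\|y'-\tilde y\|_\pi\le\delta d/20$. By (6) and the triangle inequality,
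$$\operatorname{dist}(y',\mathcal Z_{i+h})\le(1+\delta/8)(1+\delta/20)\,d+\delta d/20\le\sqrt{1+\delta}\;d. \qquad∎$$

*Proof of Theorem 2.* Fix the reduction's random bits. In the *ideal run*, each call in round $\rho$ is answered by the exact minimizer over $\mathcal Z_{1+\rho h}$. By induction, the calls of round $\rho$ depend only on levels $1,\dots,1+(\rho-1)h$. For a zero-respecting reduction, their labels vanish outside those levels.

For small enough $c$, the total number of rounds $\rho$ satisfies $1+\rho h\le S-1$. There are at most $TW$ calls. By Lemma 5, all ideal answers are admissible with probability at least $7/8$.

The output $z$ of the ideal run depends only on levels below $S$. If $z\in\mathcal Z\setminus\mathcal Z_S$, then $z$ is nonzero on the first anchor of level $S$ and zero on every idle task. Given the other roles and the directions, that anchor is uniform among the at least 13 unassigned tasks. So this event has probability at most $1/13$.

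Let the actual solver return the ideal answer when it is admissible, and the exact minimizer over $\mathcal Z$ otherwise. By Lemma 4, the reduction succeeds with probability at most $1/8+1/13<1/4$ over the instance. Averaging over the random bits gives a fixed instance on which the same bound holds.

For the last assertion, write $s=s(\psi)$ and take $n=\lfloor(s-1)/4\rfloor\ge16$. Then $\Delta_n\ge\Delta_{s-1}>s-1\ge4n$. ∎

## 4 The loss-compositional paradigm

We now evaluate $s(\psi)$ for specific formulations. If $\phi$ is a symmetric norm of the risks, then $\psi(x)=\phi(x_1^2,\dots,x_T^2)^{1/2}$ is a symmetric norm of the root risks, being a supremum of weighted Euclidean seminorms. The two objectives have the same minimizers.

**$\ell_p$ MTL.** The $\ell_p$-norm of the risks corresponds to $\psi=\ell_{2p}$, which is a norm for all $p\ge1/2$. Here $\Delta_n=(T/n)^{|p-1|/(2p)}$, so
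$$s(\psi)\asymp T^{|p-1|/(2p+|p-1|)}.$$
This is $1$ for classical MTL, $T^{1/5}$ for $\ell_2$ MTL and $T^{1/3}$ for minimax MTL. It is also $T^{1/3}$ for the mean root risk, which is $p=1/2$. These are the exponents obtained for $\ell_{2p}$ regression in [2], and Theorem 2 shows that they are optimal for the reductions it covers.

**$\alpha$-minimax MTL.** For $1\le\alpha\le T$, the relaxation of [13] is
$$\phi(\ell)=\min_{\beta\ge0}\Bigl\{\beta+\frac1\alpha\sum_t\max\{0,\ell_t-\beta\}\Bigr\}.$$
For integer $\alpha$, it is the mean of the $\alpha$ largest risks. We have $\phi(\mathbf 1_k)=\min\{1,k/\alpha\}$ and $\Delta_n=\sqrt{T/\max\{\alpha,n\}}$. Therefore
$$s(\psi)\asymp\min\{T^{1/3},\sqrt{T/\alpha}\}.$$
Relaxing the maximum does not lower $s(\psi)$ until $\alpha$ exceeds $T^{1/3}$. At the 10% and 20% levels used in [13], $s(\psi)$ is bounded.

**The largest root risks.** Let $\psi$ be the sum of the $\alpha$ largest root risks. Then $f(k)=\min\{\sqrt k,\alpha/\sqrt k\}$ first rises and then falls, and
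$$s(\psi)\asymp\max\Bigl\{\alpha^{1/3},\ \min\{T^{1/3},\sqrt{T/\alpha}\}\Bigr\}.$$
The cheapest member of this family has $\alpha\asymp T^{3/5}$ and costs $T^{1/5}$. The smoothing bound for the same norm is $T^{3/10}$.

**Models.** The constrained forms of the Evgeniou–Pontil model [10] and of the trace-norm model [3] have compact convex parameter sets and linear prediction maps. They are therefore models in our sense. For them, the output of Theorem 1 is obtained by averaging the parameters that the solver returns.

**Reweighting alone.** Theorem 1 changes the labels. For symmetric norms of the risks, which include $\alpha$-minimax MTL and $\ell_p$ MTL with $p\ge1$, this is unnecessary.

**Theorem 3.** *Let $\psi(x)=\phi(x_1^2,\dots,x_T^2)^{1/2}$ for a symmetric norm $\phi$. Let $0<\varepsilon\le1$ and $\delta\le c(\varepsilon/T)^8$. There is a deterministic reduction that uses only the original labels and, for every closed convex model, finds a $(1+\varepsilon)$-approximation in $s(\psi)\cdot\mathrm{poly}(\log T,1/\varepsilon)$ calls to a $\delta$-solver.*

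The proof adapts the energy argument of [8, 9]. A small zero-sum game replaces the coordinatewise rule for raising weights.

*Proof.* Normalize $\phi(\mathbf 1_T)=1$. Then $\Delta_n^2=T\phi(\mathbf 1_n)/n$ for $n\le T$, and we set $\Delta_n=1$ for $n>T$. Let $\eta=\varepsilon/20$. As in Section 2.2, we may assume $\mathrm{OPT}>0$. By trying $O(\eta^{-1}\log T)$ guesses, we may also assume that we know $M$ with
$$(1+2\eta)\,\mathrm{OPT}^2\le(1-4\eta)M\le(1+4\eta)\,\mathrm{OPT}^2 .$$
Set
$$L=\lceil\log_{1+\eta}(3T/\eta)\rceil,\qquad n=\Bigl\lceil\max\Bigl\{\frac{L+1}{\eta^2},\frac{\sqrt{8L}\,s(\psi)}{\eta}\Bigr\}\Bigr\rceil,\qquad N=2n(L+1).$$
The assumption on $\delta$ ensures that $2\delta N\le\eta$.

*The update.* Start from $\pi_0=\mathbf 1_T/T$, so that $\phi^*(\pi_0)=1$. For $j=0,\dots,N$, let $r_j$ be the residual returned for $\pi_j$, and let $\ell_j$ be its vector of risks. Let $(v_j,a_j)$ be a saddle point of
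$$\max_{0\le v\le\eta\pi_j}\ \min_{a\ge0,\ \phi(a)\le M}\langle v,\ell_j-a\rangle,$$
and put $\pi_{j+1}=\pi_j+v_j$.

The saddle conditions give $\langle v_j,\ell_j\rangle\ge\langle v_j,a_j\rangle=M\phi^*(v_j)$. They also give $\ell_{j,t}\le a_{j,t}$ unless $v_{j,t}=\eta\pi_{j,t}$. In the latter case we say that task $t$ is *saturated* at step $j$.

*The energy bound.* Let $g_j$ be the minimum weighted risk under $\pi_j$, and let $D_j=\|r_{j+1}-r_j\|_{\pi_j}^2$. By (1),
$$\langle\pi_j,\ell_{j+1}\rangle\ge(1-\delta)g_j+D_j/2 .$$
The inequality $|w+e|^2\ge(1-4\eta)|w|^2-|e|^2/(4\eta)$ gives
$$\langle v_j,\ell_{j+1}\rangle\ge(1-4\eta)M\phi^*(v_j)-D_j/4 .$$
The two left sides add up to at most $(1+\delta)g_{j+1}$. Put $V=\sum_{j<N}\phi^*(v_j)$. The $g_j$ are nondecreasing and $g_N\le(1+V)\mathrm{OPT}^2$. Summing over $j<N$ therefore yields
$$\tfrac14\sum_{j<N}D_j+(1+2\eta)V\,\mathrm{OPT}^2\le(1+\eta)(1+V)\,\mathrm{OPT}^2 .$$
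Hence $\sum_jD_j\le8\,\mathrm{OPT}^2$ and $V\le2/\eta$. Every entry of $\pi_N$ is then at most $3/\eta$. So each task is saturated at most $L$ times in steps $0,\dots,N-1$.

*Averaging.* Divide these steps into $2n$ consecutive blocks of length $L+1$. Keep the $n$ blocks with the smallest total $D_j$. Each has total at most $8\,\mathrm{OPT}^2/n$. Let $I$ be the set of kept steps, and let $\bar r$ be the mean of $r_j$ over $I$.

Let $e_t$ be the maximum, over kept blocks, of the sum of $|r_{j+1,t}-r_{j,t}|^2$ within the block. All weights are at least $1/T$, so
$$\sum_te_t\le8T\,\mathrm{OPT}^2,\qquad\max_te_t\le8T\,\mathrm{OPT}^2/n .$$
Thus $e$ is $8T\,\mathrm{OPT}^2/n$ times a convex combination of 0–1 vectors with at most $n$ ones. It follows that $\phi(e)\le8\Delta_n^2\,\mathrm{OPT}^2$.

Every block has a step at which $t$ is unsaturated. So for all $j\in I$,
$$|r_{j,t}|\le\Bigl(\sum_{i\in I}a_{i,t}\Bigr)^{1/2}+\sqrt{Le_t}.$$
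Use this bound at the at most $L$ saturated steps, and use $|r_{j,t}|\le\sqrt{a_{j,t}}$ at the others. Since $L/|I|\le1/n$, the triangle inequality for $\psi$ gives
$$\|\bar r\|\le\sqrt M+\frac{\sqrt{n(L+1)M}+\sqrt{8L}\,\Delta_n\mathrm{OPT}}{n}.$$
Finally, $\Delta_n\le s(\psi)$. The right side is therefore at most $(1+\eta)\sqrt M+\eta\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. ∎

## 5 Discussion

For squared loss and convex models, the $T$ numbers $\psi(\mathbf 1_1),\dots,\psi(\mathbf 1_T)$ determine the cost of reducing a symmetric-norm objective to classical MTL. Under the conditions of Theorems 1 and 2, and up to logarithmic factors in the number of calls, the best approximation ratio after $n$ calls is of order $1+\Delta_n/n$. Randomization and polynomially many parallel calls improve the count by at most logarithmic factors.

Several questions remain. Our bounds match at fixed accuracy, and we have not determined the dependence on $\varepsilon$. For $\ell_p$-norms, better dependence is known [2, 9, 12]. Theorem 2 does not cover exact solvers, algorithms that inspect the inputs, or unrestricted relabeling with few examples per task. Finally, our characterization does not extend to norms that treat the tasks asymmetrically. One such norm is suggested by the tournament experiment in [13]: the largest total risk along a path of the tournament.
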